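\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\e{\varepsilon}
\def\J{\mathcal J}
\def\one{\mathbf 1}
\def\ex{\mathrm{epr}}
\def\aff{\mathrm{aff}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Validating a distribution at nearly the cost of a mean\\ in multifidelity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multifidelity emulators can learn the distribution of an expensive quantity of interest (QoI) very cheaply when structural assumptions hold, and can be wrong without warning when they fail. We show that, for a bounded scalar QoI, the output of any emulator can be checked with no such assumptions. Our algorithm estimates the 1-Wasserstein error of a given distribution, up to a fixed relative error and an additive error $\e$, under every joint law of the models. Its leading cost is at most a constant times the budget prescribed by the error bound of Xu and Narayan for independent regression noise. For each joint law and each cost vector we determine the least expected cost of such a validation up to a factor $O(\log^3(1/\e))$. It is at most that factor times the cost of any estimator of the mean that is valid for all laws. Attaining this bound at a given $\e$ uses tuning to the law, and a single untuned algorithm attains it as $\e\to0$. In a two-model example with discrepancy $\sigma$ and small $\e$, validation costs $\sigma^2/\e^2$. It costs at least $\sigma^{3/2}/\e^2$ if cheap outputs may not be used to select the expensive runs, and worst-case learning costs at least $\sigma/\e^2$, all up to constants.
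\end{abstract}

\section{Introduction}

Multifidelity methods reduce the cost of uncertainty quantification by supplementing a few runs of a trusted model with many runs of cheaper ones \cite{PWG}. The estimation of a mean is well understood. There are multilevel estimators \cite{Giles}, optimal linear estimators \cite{SU}, minimax results for a known covariance \cite{CB}, and algorithms that learn the covariance as they go \cite{Dixon}.

Less is known about the whole distribution. Xu and Narayan \cite{XN} proposed the AETC-d algorithm, which regresses the high-fidelity output on low-fidelity outputs and adds resampled residuals as independent noise. With $m$ high-fidelity runs and residuals of size $\sigma$, the exploration part of their bound on the 1-Wasserstein error is of order $\sigma/\sqrt m$, as it would be for the mean. This requires a linear conditional mean and independent residuals. Otherwise the emulator is in general biased. They observe that independence is hard to inspect, and they leave the treatment of misspecification open. The control variates of Han et al.\ \cite{Han} remove the bias. However, a fraction of order $\sigma$ of the samples falls on the wrong side of a typical threshold, so the corresponding error term is of order $\sqrt{\sigma/m}$. Multilevel methods for distribution functions and their error estimators \cite{GNR,AGKN} rely on a model hierarchy and on smoothness.

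A user thus appears to face a choice between a cheap answer that must be taken on trust and a reliable answer that needs $1/\sigma$ times as many expensive runs. We show that one can instead compute the cheap answer and then measure its error. The measurement needs no assumption relating the models, and it costs about as much as estimating the mean.

\subsection{Contributions of this paper}

Throughout, the QoI is a scalar with a known bounded range, and only model evaluations count toward the cost.

\begin{itemize}
\item We give a two-sided a posteriori estimate of the 1-Wasserstein error of any candidate distribution (Theorem \ref{th:val}). It is nonasymptotic and valid for every joint law. It supplies any emulator with an acceptance rule that remains correct under misspecification (Corollary \ref{cor:learn}). The leading cost of the check is at most a constant times the budget at which the error bound of \cite{XN} equals $\e$ (Theorem \ref{th:explore}).
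\item We determine the optimal cost of validation for each individual joint law, up to logarithmic factors. Up to the same factors, no algorithm that is valid for all laws can estimate even the mean more cheaply (Theorem \ref{th:main}). The lower bound covers all adaptive, randomized and nonlinear procedures, and its constant does not depend on the number of models.
\item We show by example that the sampling designs of \cite{XN,Han,Giles,SU} cannot achieve this, and that learning is polynomially more expensive than validation (Theorem \ref{th:sep}).
\end{itemize}

The closest earlier technique is selective refinement for a single failure probability \cite{EHM,HST}, in which a sample is refined only when it lies near the threshold. Its analysis assumes a hierarchy with known convergence rates and a bound on the mass near the threshold. We find that after averaging over the threshold, a randomized version has exact variance and cost estimates that need neither assumption. The randomization is the coupled sum of Rhee and Glynn \cite{RG}. Choosing expensive labels on the basis of cheap predictions is also the idea of active inference \cite{ZC}.

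The 1-Wasserstein error is known in model validation as the area metric \cite{FOG}. With samples from a single model, testing and confidence sets in this metric are studied in \cite{DoBa,DLW,DR}. Conditional samples are known to make testing and distance estimation far cheaper than learning \cite{CFGM,CRS,Nar}, and that literature suggested our question. Here there is no conditional sampling oracle, and we must pay for imperfect information about where a sample lies. Our schedule of thresholds is a form of Levin's work investment strategy \cite{Gold}. Our lower bound is a duality argument in the spirit of the hard-core lemma \cite{Imp} and of \cite{BDB}.

Section \ref{s:setup} formulates the problem and the main theorem, and Section \ref{s:metrics} collects tools. Section \ref{s:local} builds an estimator of the distribution function at one threshold, which Section \ref{s:alg} turns into the validation algorithm. Section \ref{s:opt} proves optimality, Section \ref{s:ex} treats the example, and Section \ref{s:con} concludes.

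\section{Problem setup}\label{s:setup}

\subsection{Notation}

Let $Y=X_0\in[0,1]$ be the high-fidelity output and $X_1,\dots,X_n\in\R$ the low-fidelity outputs. We call $\xi=(X_0,\dots,X_n)$ a \emph{row} and denote its law by $P$. The cumulative distribution function (CDF) of $Y$ is $F_Y$. Model $i$ has a known cost $c_i>0$. We put $c_S=\sum_{i\in S}c_i$ and $c_\ex=\sum_{i=0}^nc_i$. For $S\subseteq[n]=\{1,\dots,n\}$, the vector $X_S$ consists of the constant $1$ and the $X_i$ with $i\in S$. The accuracy satisfies $0<\e\le1/20$. The symbol $\lesssim$ hides absolute constants.

An \emph{algorithm} has access to an infinite table of independent rows whose entries are hidden. It pays $c_i$ to uncover entry $i$ of a row. It may randomize, and each choice may depend on everything seen so far. In a simulation, a row is a stored random input, and uncovering an entry means running a model on that input. An algorithm is \emph{non-selective} if it fixes the set of entries it will uncover in a row before seeing any entry of that row. The algorithms of \cite{XN,Han,Giles,SU} are non-selective.

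\begin{Def}\label{def:val}
An \emph{$\e$-mean estimator} returns a number $\widehat\mu$ such that $\P(|\widehat\mu-\E Y|\le\e)\ge0.9$ under every law of the row. An \emph{$\e$-validator} returns a map $G\mapsto\widehat W(G)$ such that, under every law of the row and for each fixed CDF $G$ on $[0,1]$,
\[
\P\Big(\big|\widehat W(G)-W_1(F_Y,G)\big|\le\tfrac12W_1(F_Y,G)+\e\Big)\ge0.9 .
\]
The infima of the expected cost under $P$ over these two classes are denoted by $B_{\rm mean}(P,\e)$ and $B_{\rm val}(P,\e)$.
\end{Def}

Correctness is required under all laws, while cost is measured at the single law $P$. An algorithm may therefore be tuned to $P$, but it may not trust that $P$ is the true law.

\subsection{Predictors}

A \emph{predictor} is an algorithm that sees a single row and returns a number $f\in[0,1]$. A clipped regression on $X_S$ is a predictor of cost $c_S$. In general a predictor may be nonlinear, adaptive and randomized. Define
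\[
\sigma_P^2(t)=\inf\{\E(Y-f)^2:\ f\text{ has expected cost at most }t\},\qquad
\Gamma=\Gamma(P)=\sup_{0<t\le c_0}t\,\sigma_P^2(t).
\]
The constant predictor $1/2$ shows that $\Gamma\le c_0/4$. If $t\le\min_ic_i/2$, a predictor uncovers nothing with probability at least $1/2$, so $\sigma_P^2(t)\ge\Var(Y)/2$. Thus $\Gamma>0$ unless $Y$ is constant.

\subsection{Assumptions}

Our only distributional assumption is $Y\in[0,1]$, to which any known bounded range can be rescaled. Some restriction on the tails is needed even for the mean \cite{BS}. We assume no ordering of the models, no regression model, no independence within a row and no densities.

\subsection{Algorithm overview}

The 1-Wasserstein error of $G$ is the integral of $|F_Y(y)-G(y)|$ over thresholds $y$. At a given threshold, we pass each row up a ladder of increasingly expensive predictors, and we abandon it with high probability once its predicted value is far from $y$. Averaged over $y$, this costs about as much as a multilevel estimate of the mean. Learning needs accurate values at many thresholds. Validation needs them at only a few random thresholds, together with crude values at many others to detect errors that are large but localized.

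\subsection{Main results}

\begin{Th}\label{th:main}
For every $n$, every cost vector, every law $P$ with nonconstant $Y\in[0,1]$, and every $\e\le1/20$,
\begin{align}
\min\{B_{\rm mean}(P,\e),\,B_{\rm val}(P,\e)\}&\ \gtrsim\ \frac{\Gamma}{\e^2}+\frac{c_0}{\e},\label{eq:lower}\\
B_{\rm val}(P,\e)&\ \lesssim\ \frac{\Gamma}{\e^2}\log^3\frac{c_0}{\Gamma}+\frac{c_0}{\e}\log\frac1\e .\label{eq:upper}
\end{align}
In particular, $B_{\rm val}(P,\e)\lesssim\log^3(1/\e)\,B_{\rm mean}(P,\e)$.
\end{Th}

The logarithm in the leading term of \eqref{eq:upper} depends only on the ratio $c_0/\Gamma$, and not on $\e$ or $n$. The validator behind \eqref{eq:upper} uses predictors tuned to $P$. Theorem \ref{th:explore} gives two versions that need no prior knowledge. One competes with all affine predictors at every $\e$. The other attains \eqref{eq:upper} for each fixed $P$ as $\e\to0$.

\section{Distribution metrics and related results}\label{s:metrics}

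\subsection{Distances and tail functionals}

For CDFs on $[0,1]$ we have $W_1(F,G)=\int_0^1|F-G|\,dy$, which is at least the difference of the means. For a random variable $\Delta$ with CDF $F_\Delta$, put
\[
J(\Delta)=\int_0^\infty\sqrt{\P(|\Delta|\ge r)}\,dr,\qquad
J_1(\Delta)=\int_\R\sqrt{F_\Delta(1-F_\Delta)}\,dx .
\]
The functional $J_1$ governs the convergence of empirical measures \cite{BL}, and the bounds of \cite{XN} are stated in terms of it.

\begin{Lemma}\label{l:J}
(a) If $|\Delta|\le1$ and $\E\Delta^2\le s^2$ with $0<s\le1$, then $J(\Delta)\le s\,(1+\sqrt{\log(1/s)})$.

(b) If $a$ is a median of $\Delta$, then $J(\Delta-a)\le\sqrt2J_1(\Delta)$. If also $\E\Delta=0$, then $J(\Delta)\le(\E\Delta^2)^{1/2}+\sqrt2J_1(\Delta)$.
\end{Lemma}

\begin{proof}
(a) The interval $[0,s]$ contributes at most $s$. By Cauchy--Schwarz, $[s,1]$ contributes at most
\[
\Big(\int_s^1r\,\P(|\Delta|\ge r)\,dr\Big)^{1/2}\Big(\int_s^1\frac{dr}r\Big)^{1/2}\le s\sqrt{\log(1/s)}.
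\]
(b) Separating the two tails gives $J(\Delta-a)\le\int\sqrt{\min(F_\Delta,1-F_\Delta)}\le\sqrt2J_1(\Delta)$. Moreover $J(\Delta)\le|a|+J(\Delta-a)$, and a median lies within one standard deviation of the mean.
\end{proof}

\subsection{Concentration inequalities}

We use the following standard facts. The first three follow from the inequalities of Chernoff, Bernstein and Hoeffding \cite{BLM}.
\begin{itemize}
\item[(C1)] The average of $m$ i.i.d.\ variables in $[0,b]$ with mean $v$ is below $v/2$ with probability at most $e^{-mv/(8b)}$.
\item[(C2)] A sum of independent Bernoulli variables with total mean $\mu$ differs from $\mu$ by more than $\sqrt{2\mu\kappa}+\kappa$ with probability at most $2e^{-\kappa}$.
\item[(C3)] If each of $g$ independent estimates is within $s$ of a target with probability at least $3/4$, then their median is within $s$ with probability at least $1-e^{-g/8}$.
\item[(C4)] Let $\widehat P$ be the empirical law of $m$ samples, and let a class of sets have growth function $\Pi$. With probability at least $1-4\Pi(2m)e^{-m\e/4}$, every set $A$ in the class satisfies $P(A)-\widehat P(A)\le\sqrt{\e P(A)}$ \cite{AST}. In that case $P(A)\le2\widehat P(A)+\e$.
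\end{itemize}

\section{CDF estimator under selective refinement}\label{s:local}

\subsection{Ladders of predictors}

Let $K=\lceil\log_2(1/\e)\rceil+1$ and $t_k=2^{k-K}c_0$ for $1\le k\le K$. Then
\[
c_0\e/2<t_1\le c_0\e,\qquad\sum_kt_k\le2c_0,\qquad\sum_k\sqrt{t_k}\le4\sqrt{c_0}.
\]
A \emph{ladder} is a sequence of predictors $f_0,\dots,f_K$ with $f_0\equiv1/2$ and $f_K=Y$. It is \emph{affordable} under $P$ if each $f_k$ with $k\ge1$ has expected cost at most $t_k$. We regard the random seeds of the predictors as part of the row. The quality of a ladder is measured by
\[
\J=\sum_{k=1}^K\sqrt{t_k}\,J(Y-f_{k-1}).
\]

\begin{Lemma}\label{l:ladder}
Let $g>0$. Suppose that $\E(Y-f_k)^2\le g/t_k$ for all $1\le k<K$ with $t_k\ge g$. Then $\J^2\lesssim g\log^3(e+c_0/g)+c_0\e$.
\end{Lemma}

\begin{proof}
Every $J(Y-f_k)$ is at most $1$, so the first term of $\J$ is at most $\sqrt{c_0\e}$. The other terms are $\sqrt{2t_k}J(Y-f_k)$ with $1\le k<K$. Those with $t_k<g$ sum to $O(\sqrt g)$. There are $O(\log(e+c_0/g))$ terms with $t_k\ge g$, and by Lemma \ref{l:J}(a) each is at most $\sqrt{2g}\,(1+\sqrt{\log(c_0/g)})$.
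\end{proof}

\subsection{An unbiased estimator at one threshold}\label{ss:Z}

Fix a ladder. From here to the end of Section \ref{ss:val} we measure cost in units of $t_1$, so that $t_k\ge1$. The final cost bound does not depend on the unit.

Let $P_k(r)=\P(|Y-f_{k-1}|\ge r)$ and $m=\lceil1/\e\rceil$. The \emph{first pilot} evaluates the whole ladder on $m-1$ rows. For $r\in[0,1]$ it sets
\[
p_k(r)=\frac{1+\#\{\text{pilot rows with }|Y-f_{k-1}|\ge r\}}{m}\in[\e/2,1],\qquad
a_k(r)=\sqrt{\frac{t_k}{p_k(r)}}\ge1 .
\]
Define
\[
\Lambda=\sum_{k=1}^K\sqrt{t_k}\int_0^1\sqrt{p_k(r)}\,dr,\qquad
V=\sum_{k=1}^K\int_0^1a_k(r)P_k(r)\,dr .
\]
The algorithm knows $\Lambda$ but not $V$.

For a threshold $y\in[0,1]$ and a fresh row, write
\[
I_k=\one\{f_k\le y\},\qquad\alpha_k=a_k(|y-f_{k-1}|),\qquad\pi_k=\frac1{\alpha_1+\dots+\alpha_k}.
\]
Draw an independent $U$, uniform on $[0,1]$. Evaluate $f_1,f_2,\dots$ in order, stopping before the first $f_k$ with $U>\pi_k$. This is possible because $\pi_k$ decreases in $k$ and depends only on $f_0,\dots,f_{k-1}$. Return
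\begin{equation}\label{eq:Z}
Z(y)=I_0+\sum_{k=1}^K(I_k-I_{k-1})\frac{\one\{U\le\pi_k\}}{\pi_k}.
\end{equation}
Given the first pilot, let $C(y)$ be the expected cost of one draw of $Z(y)$, and let
\[
A(y,\xi)=\sum_{k=1}^K\alpha_k(I_K-I_{k-1})^2,\qquad v(y)=\E A(y,\xi).
\]

\begin{Lemma}\label{l:local}
Conditionally on the first pilot, the following hold.
\begin{itemize}
\item[(a)] $\E Z(y)=F_Y(y)$, $\Var Z(y)\le v(y)$, and $0\le A(y,\xi)\le2\Lambda/\e$.
\item[(b)] $\int_0^1v(y)\,dy=V$.
\item[(c)] If the ladder is affordable, then $C(y)\le2c_0$ and $\int_0^1C(y)\,dy\le2\Lambda$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Condition also on the row. Put $\pi_0=1$ and $N_k=\one\{U\le\pi_k\}/\pi_k$. Then $\E N_k=1$, and $\E N_jN_k=1/\pi_j$ for $j\le k$. Hence the increments $N_k-N_{k-1}$ are centered and orthogonal, with variances $1/\pi_k-1/\pi_{k-1}$. These variances equal $\alpha_1-1$ for $k=1$ and $\alpha_k$ for $k\ge2$. Summation by parts gives
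\[
Z(y)-I_K=\sum_{k=1}^K(N_k-N_{k-1})(I_K-I_{k-1}).
\]
Therefore $\E[Z(y)\mid\xi]=I_K=\one\{Y\le y\}$ and
\[
\E[(Z(y)-I_0)^2\mid\xi]=(I_K-I_0)^2+\Var(Z(y)\mid\xi)=A(y,\xi).
\]
Since $I_0$ is deterministic, the first two claims follow. For the third, $p_k\ge\e/2$ gives $A\le\sum_k\sqrt{2t_k/\e}$ and $\Lambda\ge\sum_k\sqrt{t_k\e/2}$.

(b) Apart from endpoints, $I_K\ne I_{k-1}$ exactly when $y$ lies between $f_{k-1}$ and $Y$. Thus
\begin{equation}\label{eq:cross}
\int_0^1A(y,\xi)\,dy=\sum_{k=1}^K\int_0^{|Y-f_{k-1}|}a_k(r)\,dr ,
\end{equation}
and the right side has expectation $V$.

(c) The first bound follows from $\sum_kt_k\le2c_0$. Given the row, $f_k$ is evaluated with probability $\pi_k\le1/\alpha_k$. Whatever the value of $f_{k-1}$,
\[
\int_0^1\frac{dy}{a_k(|y-f_{k-1}|)}\le\frac2{\sqrt{t_k}}\int_0^1\sqrt{p_k(r)}\,dr .
\]
Multiply by the cost of $f_k$ on this row, which does not depend on $y$ and has mean at most $t_k$. Then take expectations and sum over $k$.
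\end{proof}

\begin{Lemma}\label{l:pilot}
With $\|\cdot\|_2$ the $L^2$ norm over the first pilot, $\|\Lambda\|_2\le\J+4\sqrt{c_0\e}$ and $\|V\|_2\le\J$.
\end{Lemma}

\begin{proof}
The count in $p_k(r)$ is binomial, so $\E p_k(r)\le P_k(r)+\e$. When $P_k(r)>0$,
\[
\E\frac1{p_k(r)}=\frac{1-(1-P_k(r))^m}{P_k(r)}\le\frac1{P_k(r)} .
\]
Hence $\|\sqrt{p_k(r)}\|_2\le\sqrt{P_k(r)}+\sqrt\e$ and $\|P_k(r)/\sqrt{p_k(r)}\|_2\le\sqrt{P_k(r)}$. Both claims now follow from Minkowski's integral inequality.
\end{proof}

\section{Algorithm}\label{s:alg}

\subsection{Validation with a given ladder}\label{ss:val}

\noindent\textbf{Algorithm 1.} The inputs are a ladder, the accuracy $\e$, a relative error $\gamma\in(0,1]$, and integers $\kappa\ge\kappa_0\ge1$. Put $\eta=\gamma/4$, $h=\eta\e/3$ and $N=\lceil2/h\rceil$. Every step uses fresh rows.
\begin{enumerate}
\item Run the first pilot, and compute $a_1,\dots,a_K$ and $\Lambda$.
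\item (Second pilot.) Evaluate the whole ladder on $m'=\lceil16\e^{-1}(\kappa_0+\log(3/(\e h)))\rceil$ rows. Let $\bar A(y)$ be the average of $A(y,\xi)$ over these rows. Set
\[
\widehat v(y)=2\bar A(y)+\Lambda,\qquad\widehat V=\int_0^1\widehat v(y)\,dy,\qquad\rho(y)=\frac12+\frac{\widehat v(y)}{2\widehat V}.
\]
\item Perform $\kappa$ independent \emph{sweeps}. In one sweep, do the following independently for $i=1,\dots,N$. Draw $y_i$ from the density $\rho$. Form $g_i=\lceil16\log(i+1)\rceil$ averages, each of
\[
\Big\lceil\frac{4\widehat v(y_i)}{(\eta\,ih\,\rho(y_i))^2}\Big\rceil
\]
independent draws of $Z(y_i)$. Let $\widetilde F_i$ be the median of these averages.
\item For a CDF $G$, let $H(G)$ be the number of indices $i$ in a sweep with $|\widetilde F_i-G(y_i)|>ih\,\rho(y_i)$. Return $\widehat W_\kappa(G)$, the average of $hH(G)$ over the $\kappa$ sweeps.
\end{enumerate}

The candidate $G$ enters only in the last step, so the same data can be used for many candidates.

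\begin{Th}\label{th:val}
Let $P$ be any law with $Y\in[0,1]$, and take any ladder. There is an event of probability at least $1-e^{-\kappa_0}$, determined by the pilots, on which the following holds for each CDF $G$ on $[0,1]$ and each $\kappa$:
\begin{equation}\label{eq:acc}
\P\Big(\big|\widehat W_\kappa(G)-W_1(F_Y,G)\big|>\gamma W_1(F_Y,G)+\e\ \Big|\ \text{pilots}\Big)\le2e^{-\kappa}.
\end{equation}
If the ladder is affordable under $P$, the expected cost of Algorithm 1 is at most $C_\gamma\,\kappa\,\mathcal C$, where $C_\gamma$ depends only on $\gamma$ and
\begin{equation}\label{eq:cost}
\mathcal C=\frac{\J^2}{\e^2}+\frac{c_0}\e\log\frac1\e .
\end{equation}
\end{Th}

In particular, $\gamma=1/2$ and $\kappa=\kappa_0=4$ give an $\e$-validator for every ladder. A poor ladder increases the cost but does not affect correctness.

\begin{proof}
\emph{Step 1: the pilot event.} Condition on the first pilot, and let $\mathcal B=\{y:\widehat v(y)<v(y)\}$. If $y\in\mathcal B$, then $v(y)>\Lambda$ and $\bar A(y)<v(y)/2$. By (C1) and Lemma \ref{l:local}(a), each fixed $y$ belongs to $\mathcal B$ with probability at most $e^{-m'\e/16}$. Since $\Lambda\le\widehat v\le\Lambda+4\Lambda/\e$, we have $\rho\le3/\e$. Hence
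\[
\E\int_{\mathcal B}\rho\,dy\le\frac3\e e^{-m'\e/16}\le he^{-\kappa_0}.
\]
By Markov's inequality, $\int_{\mathcal B}\rho\le h$ with probability at least $1-e^{-\kappa_0}$. This is the event in the statement. In Steps 2 and 3 we condition on pilots for which it occurs.

\emph{Step 2: the mean of one sweep.} Put $W=W_1(F_Y,G)$ and $x=|F_Y(y)-G(y)|/\rho(y)$, where $y$ has density $\rho$. Then $\E x=W$ and $0\le x\le2$.

Call an index $i$ \emph{accurate} if $|\widetilde F_i-F_Y(y_i)|\le\eta\,ih\,\rho(y_i)$. If $y_i\notin\mathcal B$, Chebyshev's inequality shows that each of the $g_i$ averages meets this tolerance with probability at least $3/4$. By (C3), index $i$ is inaccurate with probability at most $(i+1)^{-2}+h$. The expected number of inaccurate indices is therefore at most $1+Nh\le4$.

An accurate index is counted in $H$ if its value of $x$ exceeds $(1+\eta)ih$. It is not counted if that value is at most $(1-\eta)ih$. For $s>0$,
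\[
\frac Ws-1\le\sum_{i\ge1}\P(x>is)\le\frac Ws ,
\]
and for $s\ge h$ the terms with $i>N$ vanish. It follows that
\[
\frac W{1+\eta}-5h\le h\,\E H\le\frac W{1-\eta}+4h .
\]
Thus $|h\,\E H-W|\le2\eta W+5h$ and $h\,\E H\le2W+4h$.

\emph{Step 3: concentration.} The total count over the $\kappa$ sweeps is a sum of independent Bernoulli variables with mean $\mu=\kappa\E H$. We have $\sqrt{2\mu\kappa}+\kappa\le\eta\mu+\kappa/\eta$. By (C2), with probability at least $1-2e^{-\kappa}$,
\[
|\widehat W_\kappa-h\,\E H|\le\eta h\,\E H+h/\eta\le2\eta W+h+h/\eta .
\]
Combining this with Step 2 and $\eta\le1/4$ gives $|\widehat W_\kappa-W|\le4\eta W+3h/\eta=\gamma W+\e$. This proves \eqref{eq:acc}.

\emph{Step 4: cost.} The pilots have expected cost at most $2c_0(m+m')$. Given any outcome of the pilots, one sweep has expected cost at most
\[
\sum_{i=1}^Ng_i\int_0^1\rho(y)C(y)\Big(1+\frac{4\widehat v(y)}{(\eta\,ih\,\rho(y))^2}\Big)dy
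\le\sum_{i=1}^Ng_i\Big(2c_0+\frac{16\Lambda\widehat V}{(\eta\,ih)^2}\Big)
\lesssim c_0N\log N+\frac{\Lambda\widehat V}{(\eta h)^2}.
\]
Here we used $\widehat v/\rho\le2\widehat V$, Lemma \ref{l:local}(c), and $\sum_ig_i/i^2<\infty$. By Lemma \ref{l:local}(b), the mean of $\widehat V$ given the first pilot is $2V+\Lambda$. Lemma \ref{l:pilot} and Cauchy--Schwarz then give $\E\Lambda\widehat V\lesssim\J^2+c_0\e$. Substituting the values of $\eta$, $h$ and $N$ completes the proof.
\end{proof}

\begin{Rem}
Theorem \ref{th:val} also holds, with the same constants, for the sliced 1-Wasserstein distance when $Y$, the predictors and the candidate lie in the centered ball of radius $1/2$ in $\R^d$. Take $f_0=0$, and use Euclidean norms in $J$, $P_k$ and $p_k$. Replace the threshold by a pair $(\theta,y)$ with the uniform law on $S^{d-1}\times[-1/2,1/2]$, and use $\langle\theta,f_k\rangle$ in $I_k$ and $\alpha_k$. Then \eqref{eq:cross} becomes an upper bound for each $\theta$, and so does Lemma \ref{l:local}(b). The rest of the proof is unchanged.
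\end{Rem}

\subsection{Certified learning}

\begin{Cor}\label{cor:learn}
Let $G_1,G_2,\dots$ be CDFs on $[0,1]$, produced in any way that is independent of the randomness used by Algorithm 1. Let $0<\delta<1$, $\gamma=1/2$, $\kappa_j=\lceil\log(8j^2/\delta)\rceil$ and $\kappa_0=\kappa_1$. Examine the candidates in order, adding sweeps as needed, and accept the first with $\widehat W_{\kappa_j}(G_j)\le5\e/2$. Under every law with $Y\in[0,1]$, with probability at least $1-\delta$ both of the following hold.
\begin{itemize}
\item[(a)] An accepted candidate has $W_1$ error at most $7\e$.
\item[(b)] The procedure stops no later than the first candidate whose error is at most $\e$.
\end{itemize}
If the ladder is affordable, the expected cost of validating the first $j$ candidates is $O(\mathcal C\log(2j/\delta))$.
\end{Cor}

\begin{proof}
Condition on the candidates. By Theorem \ref{th:val}, outside an event of probability at most $\delta/8+\sum_j\delta/(4j^2)<\delta$, every $j$ satisfies
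\[
|\widehat W_{\kappa_j}(G_j)-W_1(F_Y,G_j)|\le\tfrac12W_1(F_Y,G_j)+\e .
\]
This gives (a) and (b). The first $j$ candidates require only $\kappa_j$ sweeps in total.
\end{proof}

For example, let $G_1$ be the output of AETC-d, clipped to $[0,1]$. Let the later candidates come from any consistent method with doubling budgets. If $G_1$ has error at most $\e$, it is accepted and the fallback is never run, whether or not the assumptions of \cite{XN} hold. If its error exceeds $7\e$, it is rejected. Both statements hold with probability at least $1-\delta$.

One may also list an $\e$-net of a conjectured class of distributions. A net of size $e^H$ is searched at expected cost $O((H+\log(2/\delta))\,\mathcal C)$, and guarantee (a) holds even if the conjecture is false.

\subsection{Exploration without oracle information}

It remains to find a ladder from data. Define
\[
J_\aff(t)=\inf\{J(Y-X_S^\top\beta):\ S\subseteq[n],\ c_S\le t,\ \beta\in\R^{|S|+1}\},\qquad
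\J_\aff=\int_0^{c_0}\frac{J_\aff(t)}{\sqrt t}\,dt .
\]
To compare with AETC-d, suppose that $X_S$ has finite second moments. Let $R_S$ be the residual of the least-squares regression of $Y$ on $X_S$, with variance $\sigma_S^2$, and put
\[
k_1(S)=\big(2\sqrt{|S|+1}\,\sigma_S+J_1(R_S)\big)^2,\qquad k_2(S)=c_SJ_1(Y)^2 .
\]
Under its linearity and independence assumptions, \cite{XN} obtains an asymptotic error bound which, at the optimal exploration rate, equals $\e$ at the budget
\[
B_S(\e)=\e^{-2}\big[(c_\ex k_1(S))^{1/3}+k_2(S)^{1/3}\big]^3 .
\]

\begin{Th}\label{th:explore}
There are $\e$-validators that use only $\e$ and the costs as inputs and have the following properties.
\begin{itemize}
\item[(a)] For every $P$ with $Y\in[0,1]$ and every $\e\le1/20$, the first has expected cost
\[
\lesssim\frac{\J_\aff^2}{\e^2}+\frac{(n+1)c_\ex}\e\log\frac{n+1}\e .
\]
Moreover, $\J_\aff^2/\e^2\le16B_S(\e)$ for every $S\subseteq[n]$ such that $X_S$ has finite second moments.
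\item[(b)] For every fixed $P$ with nonconstant $Y\in[0,1]$, the second satisfies
\[
\limsup_{\e\to0}\ \e^2\,\E[\mathrm{cost}]\lesssim\Gamma\log^3(c_0/\Gamma).
\]
\end{itemize}
\end{Th}

\begin{proof}
Both validators uncover $\ell$ complete exploration rows, choose a ladder, and run Algorithm 1 with $\gamma=1/2$ and $\kappa=\kappa_0=4$. Correctness follows from Theorem \ref{th:val}, so only the cost needs to be bounded.

(a) Let $\widehat J(S,\beta)$ be the value of $J(Y-X_S^\top\beta)$ under the empirical law of the exploration rows. For $1\le k<K$, minimize it to within $\sqrt\e$ over all $(S,\beta)$ with $c_S\le t_k$. Let $f_k$ be the resulting affine function, clipped to $[0,1]$. This ladder is affordable.

Each set $\{|Y-X_S^\top\beta|\ge r\}$ is a union of two half-spaces of $\R^{n+1}$. By Sauer's lemma, these sets have growth function $\Pi(2\ell)\le(2\ell+1)^{2(n+2)}$. Thus some $\ell\lesssim(n+1)\e^{-1}\log((n+1)/\e)$ makes the failure probability in (C4) at most $\e$.

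Clipping does not increase the absolute residual and keeps it below $1$. So on the event in (C4), the chosen pair satisfies $J(Y-f_k)\le\sqrt2\,\widehat J(S,\beta)+\sqrt\e$. Off that event, $J(Y-f_k)\le1$. For each fixed pair, Minkowski's inequality gives $\|\widehat J(S,\beta)\|_2\le J(Y-X_S^\top\beta)$, where the norm is now over the exploration rows. Therefore
\[
\|J(Y-f_k)\|_2\lesssim J_\aff(t_k)+\sqrt\e .
\]
As $J_\aff$ is nonincreasing, $\sqrt{t_k}J_\aff(t_k)\lesssim\int_{t_k/2}^{t_k}J_\aff(t)t^{-1/2}dt$. Summing over $k$ gives $\|\J\|_2\lesssim\J_\aff+\sqrt{c_0\e}$. The cost bound follows from \eqref{eq:cost} after adding $\ell c_\ex$.

For the comparison, bound $J_\aff(t)$ by using a median of $Y$ when $t<c_S$, and the regression on $X_S$ when $t\ge c_S$. Lemma \ref{l:J}(b) gives
\[
\J_\aff\le2\sqrt{2k_2(S)}+2\sqrt{2c_0k_1(S)} .
\]
Hence $\J_\aff^2\le16\,(k_2(S)+c_\ex k_1(S))\le16\,\e^2B_S(\e)$.

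(b) A deterministic predictor is described by finitely many measurable functions. For each ordered list of uncovered entries, they give the next action and the output. Let $d_1,d_2,\dots$ enumerate the predictors for which all these functions are step functions built from finitely many rational boxes, with rational outputs.

Suppose a predictor has expected cost at most $t$ and mean squared error at most $s^2>0$. By averaging, we can fix its seed so that the two quantities are at most $2t$ and $2s^2$. Each of the finitely many resulting functions can be approximated in $P$-probability by step functions as above. Since costs and errors are bounded, some $d_j$ has expected cost at most $3t$ and mean squared error at most $3s^2$.

Take $\ell=\lceil\e^{-3/2}\rceil$. For $1\le k<K$, let $f_k$ minimize the empirical squared error among those of $d_1,\dots,d_\ell$ whose empirical cost is at most $t_k-\sqrt\e$. If there are none, put $f_k\equiv1/2$. Let $\mathcal E$ be the event that all $2\ell$ empirical costs and errors are within $\sqrt\e$ of their means. By Hoeffding's inequality, $\P(\mathcal E)\ge1-\e^2$ for small $\e$. On $\mathcal E$ the ladder is affordable.

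The values $t_k\ge32\Gamma$ lie in a finite set that does not depend on $\e$. For each of them, apply the approximation above with $t=t_k/4$ and $s^2=8\Gamma/t_k$. This gives a fixed $d_j$ with expected cost at most $3t_k/4$ and error at most $24\Gamma/t_k$. For small $\e$, on $\mathcal E$, this predictor is eligible, and so $\E(Y-f_k)^2\le32\Gamma/t_k$. Lemma \ref{l:ladder} then gives $\J^2\lesssim\Gamma\log^3(c_0/\Gamma)+c_0\e$ on $\mathcal E$.

Off $\mathcal E$, each $f_k$ still costs at most $c_\ex\le(c_\ex/t_1)t_k$. The cost estimates in Theorem \ref{th:val} are linear in the costs of the predictors, so they hold after multiplication by $c_\ex/t_1=O(1/\e)$. Since $\J\le4\sqrt{c_0}$, this event contributes $O(\e^2\cdot\e^{-3})$ to the expected cost. Both this and the exploration cost $\ell c_\ex$ are $o(\e^{-2})$.
\end{proof}

\section{Optimality}\label{s:opt}

We now show that any cheap and reliable way of confirming the mean yields cheap predictors of individual outputs.

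\begin{Prop}\label{p:lower}
Let $0<u\le1/4$. Suppose that an algorithm accepts with probability at least $0.9$ under $P$, and with probability at most $0.1$ under every law $Q$ with $Y\in[0,1]$ and $|\E_QY-\E_PY|\ge u$. Then its expected cost $B$ under $P$ satisfies
\[
B\ge\max\Big\{\frac{c_0}{30u},\ \frac{\Gamma(P)}{280u^2}\Big\}.
\]
\end{Prop}

\begin{proof}
We may assume $B<\infty$. Put $b=10B$, and make the algorithm reject whenever its next query would bring the cost above $b$. By Markov's inequality it still accepts under $P$ with probability at least $0.8$. Its acceptance probabilities under $P$ and under any $Q$ as above thus differ by at least $0.7$. It now touches at most $M=\lfloor b/\min_ic_i\rfloor$ rows, and we may take these to be $\xi_1,\dots,\xi_M$. Let $\mathcal T$ be its transcript, including its random seed.

\emph{Step 1: rare changes.} By symmetry assume $\E_PY\le1/2$. Obtain $Q$ from $P$ by replacing $Y$ with $1$ with probability $2u$, independently in each row. This raises the mean by at least $u$. The two runs agree unless a replaced entry is uncovered, and at most $b/c_0$ values of $Y$ are uncovered. Hence $0.7\le2ub/c_0$, and so
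\begin{equation}\label{eq:rare}
c_0\le3ub\le b .
\end{equation}

\emph{Step 2: the information collected.} From now on, unmarked expectations are under $P$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(P)$. For $\psi\in L^2(P)$ define
\[
L_j(\psi)=\E[\psi(\xi_j)\mid\mathcal T],\qquad
q(\psi)=\sum_{j=1}^M\E L_j(\psi)^2,\qquad
(\mathsf K\psi)(\xi)=\sum_{j=1}^M\E[L_j(\psi)\mid\xi_j=\xi].
\]
Then $\langle\varphi,\mathsf K\psi\rangle=\sum_j\E L_j(\varphi)L_j(\psi)$. So $\mathsf K$ is bounded, symmetric and positive semidefinite, and $q(\psi)=\langle\psi,\mathsf K\psi\rangle$.

Let $\mathcal H=\{\psi:\ |\psi|\le1/2,\ \E\psi=0\}$. For $\psi\in\mathcal H$, let $Q$ have density $1+\psi$ with respect to $P$. This shifts the mean of $Y$ by $\langle\psi,Y\rangle$.

For a fixed seed, the event that the algorithm makes a given sequence of queries depends only on the entries queried. Conditioning on $\mathcal T$ therefore amounts to conditioning each row on its uncovered entries, and the rows remain independent. The likelihood ratio of the transcript is thus
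\[
\E\Big[\prod_{j=1}^M(1+\psi(\xi_j))\ \Big|\ \mathcal T\Big]=\prod_{j=1}^M(1+L_j(\psi)).
\]
We have $\E L_j(\psi)=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. So the laws of the transcript satisfy $\mathrm{KL}(P^{\mathcal T}\|Q^{\mathcal T})\le q(\psi)$. If $\langle\psi,Y\rangle=u$, Pinsker's inequality gives $q(\psi)\ge2(0.7)^2>1/2$. By scaling,
\begin{equation}\label{eq:info}
q(\psi)\ge\frac{\langle\psi,Y\rangle^2}{2u^2}\qquad\text{for all }\psi\in\mathcal H\text{ with }\langle\psi,Y\rangle\ge u .
\end{equation}

\emph{Step 3: duality.} The functional $\langle\psi,Y\rangle-\frac u2q(\psi)$ is concave and continuous, and $\mathcal H$ is convex and weakly compact. So a maximizer $\psi\in\mathcal H$ exists. With $R=Y-u\mathsf K\psi$, the first-order condition is
\begin{equation}\label{eq:kkt}
\langle\varphi,R\rangle\le\langle\psi,R\rangle=\langle\psi,Y\rangle-uq(\psi)\qquad\text{for all }\varphi\in\mathcal H .
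\end{equation}
Taking $\varphi=0$ gives $uq(\psi)\le\langle\psi,Y\rangle$. Together with \eqref{eq:info}, this implies $\langle\psi,Y\rangle\le2u$ and $q(\psi)\le2$.

Let $a$ be a median of $R$. Put $\varphi=\frac12\operatorname{sign}(R-a)$ on $\{R\ne a\}$. On $\{R=a\}$, give $\varphi$ a constant value in $[-\frac12,\frac12]$ such that $\E\varphi=0$. Then $\langle\varphi,R\rangle=\frac12\E|R-a|$, and \eqref{eq:kkt} yields
\begin{equation}\label{eq:L1}
\E\,|Y-a-u\mathsf K\psi|\le4u .
\end{equation}

\emph{Step 4: the predictor.} Fix $0<t\le c_0$ and put $p=t/b$, which is at most $1$ by \eqref{eq:rare}. Given a row $\xi$, select each $j\le M$ independently with probability $p$. For each selected $j$, run an independent simulation of the algorithm with $\xi$ as its $j$th row. The other rows are generated from $P$ by the predictor's own randomness and cost nothing. Let $L_j'$ be the value of $L_j(\psi)$ at the resulting transcript. Put
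\[
T=a+\frac up\sum_{j\text{ selected}}L_j',
\]
and let $f$ be $T$ clipped to $[0,1]$.

The amounts that the algorithm spends on its rows sum to at most $b$. So $f$ has expected cost at most $pb=t$. Given $\xi$, the contributions of different $j$ are independent. Hence
\[
\E[T\mid\xi]=a+u\mathsf K\psi(\xi),\qquad\E\Var(T\mid\xi)\le\frac{u^2}p\,q(\psi)\le\frac{2u^2b}t .
\]
Since $|f-Y|\le|T-\E[T\mid\xi]|+\min\{1,|Y-\E[T\mid\xi]|\}$, the bound \eqref{eq:L1} gives $\E(Y-f)^2\le4u^2b/t+8u$. Using \eqref{eq:rare},
\[
t\,\sigma_P^2(t)\le4u^2b+8uc_0\le28u^2b .
\]
Take the supremum over $t$ and recall that $b=10B$. This and \eqref{eq:rare} are the two claimed bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
An $\e$-mean estimator gives a test that accepts when $|\widehat\mu-\E_PY|\le\e$. An $\e$-validator gives a test that accepts when $\widehat W(G)\le\e$, where $G$ is the CDF of $Y$ under $P$. Since $W_1$ dominates the difference of means, both tests satisfy the hypothesis of Proposition \ref{p:lower} with $u=5\e$. This proves \eqref{eq:lower}.

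By the definition of $\Gamma$, there is a ladder that is affordable under $P$ and has $\E(Y-f_k)^2\le2\Gamma/t_k$ for $1\le k<K$. Theorem \ref{th:val} and Lemma \ref{l:ladder} with $g=2\Gamma$ give \eqref{eq:upper}.

Finally, considering the cases $\Gamma\ge c_0\e$ and $\Gamma<c_0\e$ shows that $\Gamma\log^3(c_0/\Gamma)\lesssim(\Gamma+c_0\e)\log^3(1/\e)$. The last claim follows.
\end{proof}

\section{An example with three different costs}\label{s:ex}

Let $D\ge3$ be an integer and put $\sigma=1/(8D)$. Take $n=1$, $c_0=1$ and $c_1=\sigma^2$. Under $P$, let $X=X_1$ be uniform on $[1/4,3/4]$ and let $Y=X+\sigma\zeta$, where $\zeta$ is an independent random sign. This law satisfies all the assumptions of \cite{XN}.

Split $[1/4,3/4]$ into $D$ cells of length $4\sigma$, and let $j(X)$ be the index of the cell containing $X$. Assume $\e\log(1/\e)\le\sigma^2$ and put $\theta=10\e/\sigma$, so that $\theta\le1/2$. For $\omega\in\{-1,1\}^D$, let $Q_\omega$ have density $1+\theta\omega_{j(X)}\zeta$ with respect to $P$. All these laws have the same marginal of $X$.

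\begin{Th}\label{th:sep}
In this example the following hold.
\begin{itemize}
\item[(a)] The validator of Theorem \ref{th:explore}(a) has expected cost $\lesssim\sigma^2/\e^2$ under $P$ and under every $Q_\omega$. Both $B_{\rm val}(P,\e)$ and $B_{\rm mean}(P,\e)$ are $\gtrsim\sigma^2/\e^2$.
\item[(b)] Every non-selective $\e$-validator has expected cost $\gtrsim\sigma^{3/2}/\e^2$ under $P$.
\item[(c)] Suppose that an algorithm, selective or not, returns a CDF within $\e$ of $F_Y$ in $W_1$ with probability at least $0.9$ under every $Q_\omega$. Then its expected cost is $\gtrsim\sigma/\e^2$ under some $Q_\omega$.
\end{itemize}
\end{Th}

\begin{proof}
(a) Since $|Y-X|=\sigma$, we have $J_\aff(t)\le\sigma$ for $t\ge\sigma^2$. Also $J_\aff\le1/2$ everywhere, so $\J_\aff\le3\sigma$. This gives the upper bound. A predictor of expected cost at most $1/2$ leaves $Y$ hidden with probability at least $1/2$. On that event, under $P$, the sign $\zeta$ is independent of $X$ and of the output. Thus $\sigma_P^2(1/2)\ge\sigma^2/2$ and $\Gamma\ge\sigma^2/4$. Now apply \eqref{eq:lower}.

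For the remaining parts, let $F$ and $F_\omega$ be the CDFs of $Y$ under $P$ and $Q_\omega$. If $y$ lies in the middle half of cell $j$, then
\begin{equation}\label{eq:bump}
F_\omega(y)-F(y)=-\tfrac12\theta\omega_j\,\P(|X-y|\le\sigma)=-2\sigma\theta\omega_j .
\end{equation}
The middle halves have total length $1/4$, so $W_1(F_\omega,F)\ge\sigma\theta/2=5\e$.

(b) We use the mixture argument of \cite{Pan}. Let $B$ be the expected cost under $P$. Accept when $\widehat W(F)\le\e$, and truncate at cost $10B$ as in Proposition \ref{p:lower}. The acceptance probabilities under $P$ and under each $Q_\omega$ differ by at least $0.7$.

Because the algorithm is non-selective, the rows in which it uncovers $Y$ can be supplied from a list of $m=\lfloor10B\rfloor$ i.i.d.\ pairs $(X,Y)$. All other observations have a law that does not depend on $\omega$. Hence $P^{\otimes m}$ and the uniform mixture of the $Q_\omega^{\otimes m}$ have total variation distance at least $0.7$. The $\chi^2$ divergence of the mixture from $P^{\otimes m}$ is then at least $4(0.7)^2$. With $\omega,\omega'$ independent and uniform,
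\[
2.96\le1+\chi^2=\E\Big(1+\frac{\theta^2}D\sum_j\omega_j\omega_j'\Big)^m\le\exp\Big(\frac{m^2\theta^4}{2D}\Big).
\]
Therefore $m\ge\sqrt D/\theta^2\gtrsim\sigma^{3/2}/\e^2$.

(c) We use Assouad's method \cite{Tsy}. We may assume that the expected costs are finite, and that $X$ is revealed for free in every row that is touched. Let $\widehat\omega_j$ be the sign for which $F-2\sigma\theta\widehat\omega_j$ is closer to the output in $L^1$ on the middle half of cell $j$. By \eqref{eq:bump}, each wrong sign contributes at least $4\sigma^2\theta=5\e/D$ to the error. So the expected fraction of wrong signs is at most $0.2+0.1=0.3$.

Let $m_j$ be the number of high-fidelity runs with $X$ in cell $j$. By the chain rule, flipping $\omega_j$ changes the law of the transcript by a Kullback--Leibler divergence of at most
\[
\theta\log\frac{1+\theta}{1-\theta}\ \E_{Q_\omega}m_j\le3\theta^2\,\E_{Q_\omega}m_j .
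\]
Let $\bar m$ be the average over $\omega$ of $\sum_j\E_{Q_\omega}m_j$. Pinsker's and Jensen's inequalities give
\[
0.3\ge\tfrac12\Big(1-\sqrt{3\theta^2\bar m/(2D)}\Big).
\]
Thus $\bar m\ge D/(10\theta^2)\gtrsim\sigma/\e^2$.
\end{proof}

\section{Conclusions}\label{s:con}

For a bounded scalar QoI, the 1-Wasserstein error of a distributional emulator can be measured without assumptions on how the models are related. For each joint law, the optimal cost of doing so is at most a polylogarithmic factor above the cost of any reliable estimate of the mean. Modeling assumptions such as independent regression noise remain useful for producing a good candidate cheaply, but the correctness of the accepted answer no longer depends on them.

We have not optimized the constants or tested the algorithm numerically, and we do not count arithmetic, including the search over model subsets. We do not know the best powers of the logarithms in Theorem \ref{th:main}. For vector-valued outputs, our upper bound covers the sliced distance but not the full Wasserstein distance.

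\end{document}
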